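# THE BEST ONE-POINT CONDITIONS FOR THE CENTRAL LIMIT THEOREM IN MIXED (ANISOTROPIC) LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrovsky and Sirota derived the Central Limit Theorem (CLT) in a mixed Lebesgue space $L_{\vec p}$ from a condition on the laws of the individual values $\xi(x)$ of a random field. We find the weakest condition of this kind. In a separable function lattice of finite cotype, all fields with given one-point laws satisfy the CLT as soon as they all satisfy the two classical necessary conditions. In $L_{\vec p}$ we make the criterion explicit in two cases: when the exponents are pairwise distinct, and when the first variable carrying the largest exponent has a non-atomic measure. The main step is a two-sided formula, for pairwise distinct exponents, for the largest tail of a mixed norm compatible with given one-point laws.

## 1. Notation. Statement of the problem.

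**1.** Let $(X_k,\mu_k)$, $k=1,\dots,l$, be standard Borel spaces with non-zero $\sigma$-finite measures, and let $X=X_1\times\dots\times X_l$. Fix $\vec p\in[1,\infty)^l$ and put $\bar p=\max_k p_k$. The norm $|f|_{\vec p}$ of $L_{\vec p}$ is obtained by taking the $L_{p_1}$ norm in $x_1$, then the $L_{p_2}$ norm in $x_2$, and so on. For a random variable or a function on $(0,1)$, we write $|\cdot|_r$ for the $L_r$ norm.

A *field* is a jointly measurable real function $\xi(x,\omega)$. Probability spaces are enlarged when needed. Minkowski's inequality gives the *permutation inequality*

$$
\big|\,|\xi|_{\vec p}\,\big|_r\le\big|\,(\mathbf E|\xi(x)|^r)^{1/r}\big|_{\vec p},\qquad r\ge\bar p. \tag{1.1}
$$

**2.** Let $\xi_i$ be independent copies of a centered field $\xi$, and let $S_n=n^{-1/2}\sum_{i\le n}\xi_i$. For a separable Banach space $B$ of functions on $X$, we write $\xi\in CLT(B)$ if $\xi\in B$ a.s. and $S_n$ converges in law in $B$.

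Ostrovsky and Sirota [1, Theorems 3.1, 3.2] obtained, for $\bar p\ge2$, the sufficient condition

$$
(\mathbf E|\xi(x)|^{\bar p})^{1/\bar p}\in L_{\vec p} \tag{1.2}
$$

for $\xi\in CLT(L_{\vec p})$, together with the estimate

$$
\sup_n\big|\,|S_n|_{\vec p}\big|_m\le \frac{Cm}{\log m}\,\big|(\mathbf E|\xi(x)|^m)^{1/m}\big|_{\vec p},\qquad m\ge\bar p. \tag{1.3}
$$

These results assume nothing about the dependence between the values at different points. We ask how far they can be improved while keeping this feature.

**3.** For $Z\ge0$ let $Z^*$ be its decreasing rearrangement: $Z^*(t)>u$ if and only if $\mathbf P(Z>u)>t$.

**Definition 1.1.** *Let $(F_x)_{x\in X}$ be a measurable family of centered laws with finite variances $\sigma^2(x)$. The class $\mathcal F$ consists of all fields with $\mathrm{Law}\,\xi(x)=F_x$ for almost every $x$. Put*

$$
Q(x,t)=|\xi(x)|^*(t),\qquad W(t)=\sup_{\xi\in\mathcal F}\|\xi\|^*(t), \tag{1.4}
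$$

*where $\|\cdot\|$ is the norm of $B$, equal to $\infty$ outside $B$.*

The function $Q$ depends only on $(F_x)$. The problem is to decide when $\mathcal F\subset CLT(B)$. The answer is the weakest sufficient condition that can be stated in terms of one-point laws.

**4.** For a single random vector, the CLT implies pregaussianity and $u^2\mathbf P(\|\xi\|>u)\to0$. In $L_{\vec p}$, pregaussianity means $\sigma\in L_{\vec p}$. Pisier and Zinn [2] proved that these two conditions suffice in $L_p$, $2<p<\infty$. In mixed spaces they do not suffice in general; see [3], [4] and [5, Chapter 10].

The largest tail of a *sum* with given marginals, which corresponds to $l=1$, has been studied since Makarov [6] and Rüschendorf [7]. Lemma 3.1 below is a simple form of their kind of bound; see also the dual bounds in [8]. The aligned and disjoint couplings that we use are classical [9], [10], as is the comparison of independent with disjoint sums [11]. We know of no earlier solution for iterated norms.

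**5.** Section 2 shows that $\mathcal F\subset CLT(L_{\vec p})$ exactly when $\sigma\in L_{\vec p}$ and $\sqrt t\,W(t)\to0$. Section 3 computes $W$ for pairwise distinct exponents. It also shows that, for non-atomic measures and $\bar p>2$, condition (1.2) is the best possible if and only if $p_1=\bar p$, and gives the best condition otherwise. Finally, for symmetric laws and $m>\bar p\ge2$, it replaces (1.3) by a two-sided estimate.

## 2. Function lattices of finite cotype.

In this section $B$ is a separable Banach lattice which is an ideal of measurable functions on $X$. We assume the Fatou property: $0\le f_n\uparrow f$ implies $\|f_n\|\uparrow\|f\|$. Separability makes the norm order continuous. We also assume that for some $\rho\in[2,\infty)$ and $M<\infty$ every field $\eta$ satisfies

$$
(\mathbf E\|\eta\|^\rho)^{1/\rho}\le M\big\|(\mathbf E|\eta(x)|^\rho)^{1/\rho}\big\|. \tag{2.1}
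$$

This is $\rho$-concavity. It holds for some $\rho$ exactly when $B$ has finite cotype [12, Section 1.f]. By (1.1), every $L_{\vec p}$ qualifies.

**Theorem 2.1.** *The following are equivalent.*

*(a) $\mathcal F\subset CLT(B)$.*

*(b) $\sigma\in B$, and every $\xi\in\mathcal F$ satisfies $u^2\mathbf P(\|\xi\|>u)\to0$ as $u\to\infty$.*

*(c) $\sigma\in B$, and $\sqrt t\,W(t)\to0$ as $t\to0$.*

**Theorem 2.2.** *For every $\xi\in\mathcal F$ and $n\ge1$,*

$$
\mathbf E\|S_n\|\le C(\rho,M)\Big(\|\sigma\|+\sqrt n\int_0^{1/n}W(t)\,dt\Big). \tag{2.2}
$$

**Proofs.**

**1. Auxiliary fact.** Call a field $\eta\ge0$ *dominated* if $\eta(x)^*\le Q(x,\cdot)$ for almost every $x$.

**Lemma 2.1.** *If $\eta$ is dominated, there are a field $U$, with each $U(x)$ uniform on $(0,1)$, and a field $\xi\in\mathcal F$ such that $\eta(x)\le Q(x,U(x))=|\xi(x)|$ almost everywhere. In particular $\|\eta\|^*\le W$.*

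**Proof.** Let $V$ be an independent uniform variable. Define $U(x)$ as the value of $\mathbf P(\eta(x)>v)+V\,\mathbf P(\eta(x)=v)$ at $v=\eta(x)$. Then $U(x)$ is uniform and $\eta(x)=\eta(x)^*(U(x))$ a.s. Using a second uniform variable, give $Q(x,U(x))$ a sign with the conditional distribution prescribed by $F_x$. $\square$

Thus $W$ depends only on $Q$ and increases with $Q$.

**2. Proof of Theorem 2.2.** Assume that the right side is finite. Then $\mathbf E\|\xi\|\le\int_0^1W<\infty$. Put $w=n\int_0^{1/n}W$. For any field $Y\ge0$,

$$
\mathbf P(Y(x)>u)\le n\,\mathbf P(|\xi(x)|>u)\ \text{ for all }u\ge0,\text{ a.e. }x
\quad\Longrightarrow\quad \mathbf E\|Y\|\le w. \tag{2.3}
$$

Indeed, if $A$ is an independent event of probability $1/n$, then $Y1_A$ is dominated, so $\|Y\|^*(t)\le W(t/n)$.

Let $b(x)=\sqrt n\,\sigma(x)$, so that $\mathbf P(|\xi(x)|>b(x))\le1/n$. With independent signs $\varepsilon_i$, symmetrization gives

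$$
\mathbf E\Big\|\sum_{i\le n}\xi_i\Big\|\le2\mathbf E\Big\|\sum_{i\le n}\varepsilon_i\xi_i1_{|\xi_i|\le b}\Big\|+2\mathbf E\Big\|\sum_{i\le n}|\xi_i|1_{|\xi_i|>b}\Big\|. \tag{2.4}
$$

At a point $x$, the first sum on the right has summands bounded by $b(x)$ and variance at most $b(x)^2$. By the scalar Rosenthal inequality and (2.1), the first term is at most $C\|b\|$.

Let $N(x)$ be the number of $i\le n$ with $|\xi_i(x)|>b(x)$, and put $Y_k=1_{N\ge k}\max_i|\xi_i|$. The second sum in (2.4) is at most $\sum_{k\ge1}Y_k$. A union bound over the index of the maximum and $k-1$ other indices gives

$$
\mathbf P(Y_k(x)>u)\le\frac{n}{(k-1)!}\,\mathbf P\big(|\xi(x)|>\max(u,b(x))\big). \tag{2.5}
$$

Fix $k$, and take $m=\lceil(k-1)!/2\rceil$ independent copies $Z_1,\dots,Z_m$ of $Y_k$. By (2.5) and (2.3), $\mathbf E\|\max_iZ_i\|\le w$.

Let $\tilde Z_i$ equal $Z_i$ at the points where all the other copies vanish, and $0$ elsewhere. Since $\mathbf P(Y_k(x)>0)\le1/(k-1)!$, we have $\mathbf E(\tilde Z_i\mid Z_i)\ge Z_i/2$. Hence $\mathbf E\|\tilde Z_i\|\ge\mathbf E\|Y_k\|/2$. The $\tilde Z_i$ are disjoint, so (2.1), applied to a uniformly chosen index, gives

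$$
M\big\|\max_iZ_i\big\|\ge\Big(\sum_i\|\tilde Z_i\|^\rho\Big)^{1/\rho}\ge m^{1/\rho-1}\sum_i\|\tilde Z_i\|.
$$

Therefore $\mathbf E\|Y_k\|\le2Mw\,\lceil(k-1)!/2\rceil^{-1/\rho}$. Summing over $k$ proves (2.2). $\square$

**3. Proof of Theorem 2.1.**

*(a) implies (b).* The CLT implies the tail condition and $\sup_n\mathbf E\|S_n\|<\infty$ [5, Section 10.1]. Also $\mathbf E|S_n(x)|\to\sqrt{2/\pi}\,\sigma(x)$ and $\|\mathbf E|S_n|\|\le\mathbf E\|S_n\|$. The Fatou property gives $\sigma\in B$.

*(b) implies (c).* Suppose that $\sqrt t\,W(t)>c>0$ for arbitrarily small $t$. For such a $t$, some $\xi\in\mathcal F$ has $\mathbf P(\|\xi\|>ct^{-1/2})>t$. By the Fatou property, the same holds for $\min(|\xi|,Q(\cdot,\tau))$ when $\tau>0$ is small.

We can therefore choose successively numbers $t_i,\tau_i\in(0,1)$, dominated fields $\eta_i\le Q(\cdot,\tau_i)$ and events $A_i$ such that

$$
\mathbf P(A_i)=t_i,\qquad \|\eta_i\|>ct_i^{-1/2}\ \text{on }A_i,\qquad t_{i+1}\le\tfrac12\min(t_i,\tau_i).
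$$

Take disjoint events of probabilities $t_i/2$. On the $i$-th one let $\eta$ have the law of $\eta_i$ given $A_i$, and elsewhere let $\eta=0$.

Fix $x$ and $u\ge0$, and put $T=F_x\{y:|y|>u\}$. The inequality $\eta_i(x)>u$ is possible only if $\tau_i<T$. Hence

$$
\mathbf P(\eta(x)>u)\le\frac12\sum_{i:\,\tau_i<T}\min(t_i,T)\le T.
$$

Indeed, the first index $i_0$ in the sum contributes at most $T$, and the later ones together at most $\tau_{i_0}<T$. So $\eta$ is dominated. But $\mathbf P(\|\eta\|>ct_i^{-1/2})\ge t_i/2$ for all $i$, and Lemma 2.1 gives a field violating (b).

*(c) implies (a).* Let $\xi\in\mathcal F$. Then $\mathbf E\|\xi\|\le\int_0^1W<\infty$. Choose increasing finite $\sigma$-fields $\mathcal G_j$ whose union generates a $\sigma$-field for which $\xi$ is jointly measurable. Put $\zeta_j=\mathbf E(\xi\mid\mathcal G_j)$. This vector takes finitely many values, so $|\zeta_j|\le g_j$ for some non-random $g_j\in B$.

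Let $\sigma_j,Q_j,W_j$ correspond to the one-point laws of $\xi-\zeta_j$. Then $Q_j\le Q+g_j$, so $W_j\le W+\|g_j\|$ by Lemma 2.1. By (2.2) and (c),

$$
\limsup_n\mathbf E\|S_n(\xi)-S_n(\zeta_j)\|\le C\|\sigma_j\|.
$$

Now $\sigma_j\le\sigma$ and $\sigma_j\to0$ almost everywhere, so $\|\sigma_j\|\to0$. Each $\zeta_j$ satisfies the finite-dimensional CLT. Hence the laws of $S_n(\xi)$ are Cauchy in the bounded Lipschitz metric, and they converge. $\square$

**Example.** Finite cotype cannot be dropped. Without it, $B$ contains, for any $n_k$, disjoint positive elements $e_{k1},\dots,e_{kn_k}$ with $\|e_{ki}\|\ge1$ and $\|\sum_ie_{ki}\|\le2$ [12, Section 1.f]. Let $\xi=\sum_k2^{-k}\sum_i\varepsilon_{ki}e_{ki}$. All fields with the same one-point laws are bounded by one element of $B$, so (b) and (c) hold. But $\liminf_n\mathbf E\|S_n\|\ge c\,2^{-k}\sqrt{\log n_k}$ for every $k$. So (a) fails if $n_k$ grows fast enough.

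## 3. Mixed Lebesgue–Riesz spaces. Main results.

From now on $B=L_{\vec p}$. For a function $f(x,s)\ge0$ on $X_k\times(0,\infty)$, non-increasing in $s$, define

$$
\mathcal H_kf(t)=\sup\Big\{\lambda>0:\ \int_{X_k}\int_0^t\min\Big(\frac{f(x,s)^{p_k}}{\lambda^{p_k}},\frac1{\mu_k\{x\}}\Big)\,ds\,\mu_k(dx)>\frac t2\Big\}, \tag{3.1}
$$

with $1/0=\infty$ and $\sup\emptyset=0$. This function is non-increasing in $t$. For non-atomic $\mu_k$ it is the Hardy mean $\big(\frac2t\int_0^t\int f^{p_k}d\mu_k\,ds\big)^{1/p_k}$. Treating the remaining variables as parameters, put

$$
H=\mathcal H_l\cdots\mathcal H_1Q,\qquad q(t)=|Q(\cdot,t)|_{\vec p}.
$$

**Theorem 3.1.** *Let $p_1,\dots,p_l$ be pairwise distinct, and let the measures be arbitrary. Then $\mathcal F\subset CLT(L_{\vec p})$ if and only if*

$$
\sigma\in L_{\vec p}\qquad\text{and}\qquad\lim_{t\to0}\sqrt t\,H(t)=0. \tag{3.2}
$$

*Condition (3.2) is sufficient for all exponents.*

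**Theorem 3.2.** *We always have $W\le H$ on $(0,1)$. If the exponents are pairwise distinct, there is $C=C(\vec p)$ such that*

$$
W(t)\le H(t)\le C\,W(t/C),\qquad0<t<1. \tag{3.3}
$$

*In that case, for every $r>0$ outside $\{p_1,\dots,p_l\}$,*

$$
c(\vec p,r)\int_0^1H^r\,dt\le\sup_{\xi\in\mathcal F}\mathbf E|\xi|_{\vec p}^r\le\int_0^1H^r\,dt. \tag{3.4}
$$

In the next two theorems the exponents may repeat. Let $j$ be the *first* index with $p_j=\bar p$. Let $|Q|_*$ be the mixed norm of $Q$ in the variables

$$
x_1,\dots,x_{j-1},\ t,\ x_j,\dots,x_l,
$$

taken in this order, where $t\in(0,1)$ carries the exponent $\bar p$. Condition (1.2) takes the norm in $t$ first. By (1.1), it implies $|Q|_*<\infty$.

**Theorem 3.3.** *(i) Every $\xi\in\mathcal F$ satisfies $\big|\,|\xi|_{\vec p}\big|_{\bar p}\le C(\vec p)\,|Q|_*$. If $\bar p>2$ and $|Q|_*<\infty$, then $\mathcal F\subset CLT(L_{\vec p})$.*

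*(ii) Let $\mu_j$ be non-atomic. Then $W\ge|Q|_*$ on $(0,1)$. If $|Q|_*=\infty$, some $\xi\in\mathcal F$ has $|\xi|_{\vec p}=\infty$ a.s.*

So for $\bar p>2$ and non-atomic $\mu_j$ there is a dichotomy. Either all fields in $\mathcal F$ satisfy the CLT, or one of them a.s. does not even lie in the space.

**Theorem 3.4.** *Let $2\le\bar p<m_0\le m$, and let the laws $F_x$ be symmetric. Then, up to factors depending only on $\bar p$ and $m_0$,*

$$
\sup_{\xi\in\mathcal F}\ \sup_n\big|\,|S_n|_{\vec p}\big|_m\ \asymp\ \sup_{2\le s\le m}\sqrt{m/s}\ |q|_s. \tag{3.5}
$$

*The upper bound does not need symmetry.*

**Proofs.**

**1. Auxiliary fact: the upper bound.**

**Lemma 3.1.** *Let $Z\ge0$ be a field on $X_k$, defined on a finite measure space, with $Z(x)^*\le f(x,\cdot)$. Then $\|Z\|_{L_{p_k}}^*\le\mathcal H_kf$.*

**Proof.** Let $\|Z\|_{L_{p_k}}>\lambda$ on a set of measure $t$. On that set

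$$
\int\min\big((Z(x)/\lambda)^{p_k},1/\mu_k\{x\}\big)\,\mu_k(dx)\ge1,
$$

because either no atom is truncated, or a truncated atom contributes $1$. Integrate over the set. By the Hardy–Littlewood inequality, the double integral in (3.1) is at least $t$. $\square$

Applying the lemma to the successive partial norms of $\xi$ gives $W\le H$.

**2. The lower bound for finite spaces.** The difficulty is that $\mathcal H_k$ uses the previous envelope at all values of $s$, although different values are attained by different fields. We show that this loses only a constant when the exponents are distinct.

In this step the $X_k$ are finite and $Q$ is bounded. After multiplying $Q$ by $\prod_k\mu_k\{x_k\}^{1/p_k}$, we may assume that the measures are counting measures.

We allow dominated fields on measure spaces of *any finite mass*, and define $W(t)$ for all $t>0$ as the supremum over these fields. For $t<1$ this changes nothing, since a field can be restricted to a set of mass at most $1$ and extended by zero. For $l=0$, a field is a single variable and $H=W=Q$.

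A *profile* is a bounded, non-increasing, right-continuous function $(0,\infty)\to[0,\infty)$ with bounded support. For a finite family $f=(f_x)$ of profiles and an exponent $p$, formula (3.1) reads

$$
\mathcal Hf(t)=\sup\{\lambda:\Phi(t,\lambda)>t/2\},\qquad\Phi(t,\lambda)=\sum_x\int_0^t\min(f_x(s)/\lambda,1)^p\,ds.
$$

This is again a profile. For $r>0$, $r\ne p$, define a profile $Tf$ by

$$
Tf(t)=\Big(\sum_xf_x(t)^p\Big)^{1/p}\quad\text{if }p<r,\qquad\quad
|\{Tf>\lambda\}|=\sum_x|\{f_x>\lambda\}|\quad\text{if }p>r.
$$

It is the rearranged $\ell_p$ norm of the $f_x$ when they are aligned (first case) or placed on disjoint sets (second case). So $Tf\le\mathcal Hf$ by Lemma 3.1. The operation $T$ is monotone, and it commutes with dilations of $t$ and with positive multiples. By the triangle inequality or a union bound,

$$
T\big(\max_{i\le N}f^i\big)(t)\le N\max_{i\le N}Tf^i(t/N). \tag{3.6}
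$$

For $r\notin\{p_1,\dots,p_l\}$ put $G=T_l\cdots T_1Q$, where $T_k$ acts in $x_k$ with exponent $p_k$.

*There is a dominated field $\eta$ with $|\eta|_{\vec p}^*=G$.* To see this, suppose by induction that such fields $\eta_x$ have been built on the sections $x_l=x$. If $p_l>r$, put them on disjoint measure spaces. If $p_l<r$, extend them by zero to a common mass $a$. Then, for $s\in(0,a)$, sample each $\eta_x$ from its conditional law given that its norm equals $|\eta_x|^*(s)$.

The next lemma says that at each $t$, either this one field nearly attains $H$, or $t^{1/r}H(t)$ is much larger at a comparable value of $t$.

**Lemma 3.2.** *Let $r\notin\{p_1,\dots,p_l\}$ and $\epsilon>0$. There are $K\ge1$ and $\kappa_1,\dots,\kappa_l>0$, depending only on $\vec p,r,\epsilon$, such that for all $t>0$*

$$
H(t)\le\max\Big\{K\,G(t/K),\ \max_{i\le l}\epsilon\,\kappa_i^{1/r}H(\kappa_it)\Big\}. \tag{3.7}
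$$

**Proof.** Consider first one exponent $p\ne r$. Choose $\kappa$ with $(2\kappa)^{1/p}\le\epsilon\kappa^{1/r}$, taking $\kappa\le1/2$ if $p<r$ and $\kappa\ge1$ if $p>r$. We claim that, with $A=\max(4,1/\kappa,(2\kappa)^{1/p})$,

$$
\mathcal Hf(t)\le\max\big\{A\,Tf(t/A),\ \epsilon\kappa^{1/r}\mathcal Hf(\kappa t)\big\}. \tag{3.8}
$$

Let $\Phi(t,\lambda)>t/2$, and put $\lambda'=(2\kappa)^{-1/p}\lambda$.

*Case $p<r$.* If the range $\kappa t<s<t$ contributes more than $t/4$ to $\Phi(t,\lambda)$, then $Tf(\kappa t)\ge\lambda/4$. Otherwise $\Phi(\kappa t,\lambda)>t/4$. Since $\lambda'\ge\lambda$, we then get $\Phi(\kappa t,\lambda')\ge2\kappa\,\Phi(\kappa t,\lambda)>\kappa t/2$.

*Case $p>r$.* If $\sum_x|\{f_x>\lambda'\}|>t/4$, then $Tf(t/4)>\lambda'$. Otherwise the pairs $(x,s)$ with $f_x(s)\le\lambda'$ contribute more than $t/4$ to $\Phi(t,\lambda)$. They contribute $2\kappa$ times as much to $\Phi(t,\lambda')$, so again $\Phi(\kappa t,\lambda')>\kappa t/2$.

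In both cases, either $\lambda\le A\,Tf(t/A)$ or $\lambda'\le\mathcal Hf(\kappa t)$. This proves (3.8).

We now use induction on $l$, the case $l=0$ being trivial. Let $H'=(H'_x)$ and $G'=(G'_x)$ correspond to the sections $x_l=x$, so that $H=\mathcal H_lH'$ and $G=T_lG'$. Apply (3.8) with $f=H'$, and let $\kappa_l$ be the number $\kappa$ used there.

Apply the induction hypothesis with $\epsilon'=\epsilon(Al)^{-1-1/r}$. It gives numbers $K',\kappa_i'$ that are the same for all sections. By (3.6) and $T_lH'\le H$,

$$
A\,T_lH'(t/A)\le Al\max\Big\{K'G\Big(\frac t{AlK'}\Big),\ \max_{i<l}\epsilon'(\kappa_i')^{1/r}H\Big(\frac{\kappa_i't}{Al}\Big)\Big\}.
$$

This yields (3.7) with $K=AlK'$ and $\kappa_i=\kappa_i'/(Al)$ for $i<l$. $\square$

For $t,\lambda>0$ put

$$
J_r(t,\lambda)=\int_0^t\min(H,\lambda)^r\,ds,\qquad I_r(t,\lambda)=\sup_{\eta\ \text{dominated}}\int_0^t\min(|\eta|_{\vec p}^*,\lambda)^r\,ds.
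$$

**Lemma 3.3.** *Let the exponents be pairwise distinct. Then for all $t,\lambda>0$:*

*(i) $H(t)\le C_0W(t/C_0)$, where $C_0=C_0(\vec p)\ge1$;*

*(ii) $J_r(t,\lambda)\le C(\vec p,r)\,I_r(t,\lambda)$ for every $r>0$ outside $\{p_1,\dots,p_l\}$.*

**Proof.** Both statements are trivial for $l=0$. We prove them together by induction.

*Statement (ii) for $l-1$ implies (i) for $l$.* Let $p=p_l$ and $0<\lambda<H(t)$. Then

$$
\sum_x\int_0^t\min(H'_x/\lambda,1)^p\,ds>t/2.
$$

Since $p\notin\{p_1,\dots,p_{l-1}\}$, we may apply (ii) to each section with $r=p$. We obtain dominated fields $\eta_x$ on the sections with

$$
\sum_x\int_0^t\min(|\eta_x|^*/\lambda,1)^p\,ds\ge\theta t,\qquad\theta=\theta(\vec p)\in(0,1].
$$

Extend each $\eta_x$ by zero if necessary, and restrict it to a set of mass $t$ on which its norm is largest. Normalize these measures and take their product. Multiplying the product measure by $t$ gives a dominated field $\eta=(\eta_x)$.

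Under the normalized measure, $Y=\sum_x\min(|\eta_x|/\lambda,1)^p$ is a sum of independent variables with values in $[0,1]$. So $\mathbf EY\ge\theta$ and $\mathbf EY^2\le\mathbf EY+(\mathbf EY)^2$. The Paley–Zygmund inequality gives $\mathbf P(Y>\theta/2)\ge\theta/8$. Since $|\eta|_{\vec p}^p\ge\lambda^pY$, it follows that $W(\theta t/9)\ge\theta\lambda/2$. This proves (i).

*Statement (i) for $l$ implies (ii) for $l$.* Write $I=I_r(t,\lambda)$ and $J=J_r(t,\lambda)$. By (i),

$$
s\min(H(s),\lambda)^r\le C_0^{r+1}I,\qquad0<s\le t. \tag{3.9}
$$

It follows that for all $a,b>0$,

$$
J_r(at,b\lambda)\le J+C(a,b,\vec p,r)\,I. \tag{3.10}
$$

To check this, we may assume $a,b\ge1$. The range $t<s<at$ contributes at most $ab^rt\min(H(t),\lambda)^r$. On $(0,t)$ the two integrands differ only on the interval $(0,s_0)$ where $H>\lambda$, and this interval contributes at most $b^r\lambda^rs_0$. Both quantities are controlled by (3.9).

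Now truncate (3.7) at $\lambda$, raise it to the power $r$, and integrate over $(0,t)$. Since $G$ is attained by a dominated field,

$$
J\le K^{r+1}I+\epsilon^r\sum_{i\le l}J_r\big(\kappa_it,\ \lambda\epsilon^{-1}\kappa_i^{-1/r}\big)\le l\epsilon^rJ+C(\vec p,r,\epsilon)\,I.
$$

The second inequality is (3.10). Since $J<\infty$, the choice $l\epsilon^r=1/2$ proves (ii). $\square$

**3. Proof of Theorems 3.2 and 3.1.** It remains to pass to general spaces. The inequality in (3.1) is strict, so Fatou's lemma makes $\mathcal H_k$ lower semicontinuous. Precisely, suppose that $\liminf_Nf^N\ge f$ almost everywhere, and that $\mathcal H_k^N$ is defined with $\mu_k\{x\}$ replaced by functions converging to it. Then $\liminf_N\mathcal H_k^Nf^N\ge\mathcal H_kf$. This property can be iterated over $k$.

Truncating $Q$ in height and support only decreases $W$. By semicontinuity, we may therefore assume that $Q$ is bounded and the measures are finite.

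For each $k$ take refining finite partitions of $X_k$ that generate its Borel sets, and ignore null cells. The measure of the cell containing $x$ decreases to $\mu_k\{x\}$. Let $Q^N(\cdot,s)$ be the average of $Q(\cdot,s)$ over the product cells of the $N$-th partitions. Then $Q^N\to Q$ boundedly and almost everywhere. Regard the cells as points, and let $H^N$ be the corresponding envelope. Then $\liminf_NH^N\ge H$.

By Lemma 2.1, every dominated field of this finite system on a probability space is bounded by $Q^N(x,U(x))$ for some field $U$ with uniform values. The field $Q(x,U(x))$ is dominated by $Q$. By Hölder's inequality, uniformly in $U$,

$$
\mathbf E\big|Q(\cdot,U)-Q^N(\cdot,U)\big|_{\vec p}^{\bar p}\le\mathrm{const}\int_X\int_0^1|Q-Q^N|^{\bar p}\longrightarrow0.
$$

Hence Lemma 3.3(i) gives $H(t)\le2C_0W(t/2C_0)$, which is (3.3). The fields are uniformly bounded, so Lemma 3.3(ii), with $t=1$ and $\lambda\to\infty$, gives (3.4) in the same way, by Fatou's lemma.

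Theorem 3.1 follows from Theorems 2.1 and 3.2. $\square$

**4. Auxiliary inequality.** Splitting $(0,t)$ into dyadic intervals gives, for $\rho\ge1$ and $0<t\le1$,

$$
\Big|\Big(\frac1t\int_0^tQ(\cdot,s)^\rho\,ds\Big)^{1/\rho}\Big|_{\vec p}\le\sum_{i\ge1}2^{-i/\rho}\,q(2^{-i}t). \tag{3.11}
$$

Apply (1.1), with $r=\bar p$, conditionally on an event of probability $t$. This shows that $W(t)$ is at most the left side of (3.11) with $\rho=\bar p$. Consequently

$$
|W|_r\le|q|_r\sum_{i\ge1}2^{-i(1/\bar p-1/r)},\qquad r>\bar p. \tag{3.12}
$$

**5. Proof of Theorem 3.3.** (i) If $j>1$, fix $x_j,\dots,x_l$ and apply (3.12) in the space $L_{(p_1,\dots,p_{j-1})}$ with $r=\bar p$. This is allowed because all exponents of that space are smaller than $\bar p$. Then apply (1.1) in the remaining variables. For $j=1$ only the second step is needed. This proves the moment bound.

Let $\bar p>2$ and $|Q|_*<\infty$. The moment bound gives the tail condition in Theorem 2.1(b). Since $Q$ is non-increasing in $t$, we have $q(t)\le t^{-1/\bar p}|Q|_*$. So (3.11), with $\rho=2$ and $t=1$, gives $\sigma\in L_{\vec p}$. Theorem 2.1 applies.

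(ii) Let $0\le h(x,t)\le Q(x,t)$ be bounded and supported in $R_1\times\dots\times R_l\times(0,1)$, where $\mu_k(R_k)<\infty$. Split $R_j$ into cells of measure at most $\delta$. Attach independent uniform variables to the cells, and let $U(x_j)$ be the variable of the cell containing $x_j$. The field $\eta(x)=h(x,U(x_j))$ is dominated.

Fix $y=(x_{j+1},\dots,x_l)$. The $\bar p$-th power of the norm of $\eta$ in $x_1,\dots,x_j$ is a sum of independent terms, one for each cell. Each term is bounded by a constant times the measure of its cell. So the sum is bounded and has variance $O(\delta)$, uniformly in $y$. Its mean is the $\bar p$-th power of the norm of $h$ in $x_1,\dots,x_{j-1},t,x_j$. Hence

$$
|\eta|_{\vec p}\to|h|_*\quad\text{in probability as }\delta\to0.
$$

Letting $h\uparrow Q$ gives $W\ge|Q|_*$.

Suppose $|Q|_*=\infty$. Exhaust $X\times(0,1)$ by increasing sets $D_i$ such that each $Q1_{D_i}$ is a function of the above kind. After passing to a subsequence, $h_i=Q1_{D_i\setminus D_{i-1}}$ satisfies $|h_i|_*>i$. Build $\eta_i$ from $h_i$ so that $\mathbf P(|\eta_i|_{\vec p}>i)\ge1-1/i$. Then $\eta=\sup_i\eta_i$ has infinite norm a.s. It is dominated, because

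$$
\mathbf P(\eta(x)>u)\le\sum_i|\{h_i(x,\cdot)>u\}|\le|\{Q(x,\cdot)>u\}|.
$$

Lemma 2.1 completes the proof. $\square$

**6. Proof of Theorem 3.4.** *Upper bound.* By (1.3) with $m=\bar p$, and then (3.11),

$$
\mathbf E|S_n|_{\vec p}\le C\sum_i2^{-i/\bar p}q(2^{-i})\le C'|q|_{m_0}.
$$

Put $Y_i=|\xi_i|_{\vec p}$. By Yurinskii's decomposition [5, Lemma 6.16], the centered norm of $\sum_i\xi_i$ is a sum of martingale differences $d_i=g_i(\xi_1,\dots,\xi_i)$ with $|d_i|\le Y_i+\mathbf EY_1$. Let $\bar d_i=g_i(\xi_1,\dots,\xi_{i-1},\xi_i')$, where $(\xi_i')$ is an independent copy of $(\xi_i)$.

Hitczenko's decoupling theorem [13] gives $|\sum d_i|_m\le C|\sum\bar d_i|_m$ with an absolute constant. Given $(\xi_i)$, the $\bar d_i$ are independent and centered. Symmetrization and contraction therefore give $|\sum\bar d_i|_m\le4|\sum\varepsilon_iY_i|_m$.

Latała's estimate for symmetric i.i.d. sums [14] states that, with absolute constants,

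$$
\Big|\sum_{i\le n}\varepsilon_iY_i\Big|_m\asymp\sup\Big\{\frac ms\Big(\frac nm\Big)^{1/s}|Y_1|_s:\ \max(2,m/n)\le s\le m\Big\}.
$$

In this range $\frac ms(n/m)^{1/s}\le\sqrt{nm/s}$. By (3.12), $|Y_1|_s\le C|q|_{\max(s,m_0)}$. These estimates give the upper bound in (3.5).

*Lower bound.* Take $\xi(x)=\varepsilon\,Q(x,U)$, with one sign $\varepsilon$ and one independent uniform variable $U$. This field is in $\mathcal F$. The choice $n=1$ gives $|q|_m$, which covers $s\ge m/2$.

For $s<m/2$ take $n=\lfloor m/2s\rfloor$. With probability at least $(t/2)^n$, all $\xi_i\ge Q(\cdot,t)$. Hence

$$
\big|\,|S_n|_{\vec p}\big|_m\ge\sqrt n\,\sup_{t<1}\,(t/2)^{1/2s}q(t)\ge c\sqrt{m/s}\,|q|_s.
$$

The last step uses $|q|_s\le2^{1/s}\sup_tt^{1/2s}q(t)$. $\square$

**Examples.**

*1. Condition (1.2) is not optimal when $p_1<\bar p$ and $\bar p>2$.* Let $L_{p_1}(X_1)$ be infinite-dimensional. Take disjoint non-negative unit vectors $e_i$ in it, and a function $g(x_2,\dots,x_l)\ge0$ of mixed norm $1$. For $a_i\ge0$ and $r\ge\bar p$, consider the symmetric laws with

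$$
Q(x,t)=g\sum_{i\ge0}a_i2^{i/r}e_i(x_1)\,1_{\{t<2^{-i}\}}.
$$

Then $|(\mathbf E|\xi(x)|^r)^{1/r}|_{\vec p}=\|a\|_{\ell_{p_1}}$. On the other hand, Young's convolution inequality gives $|q|_r\le C\|a\|_{\ell_r}$. Choose $a\in\ell_r\setminus\ell_{p_1}$.

For $r=\bar p$ we get $|Q|_*=|q|_{\bar p}<\infty$. So all these fields satisfy the CLT, although (1.2) fails. For $r=m>\bar p$, the right side of (1.3) is infinite while (3.5) is finite.

*2. Power tails in sequence spaces.* Let $X_k=\mathbb N$ with counting measure. Let $\alpha>2$, and suppose that $\alpha,p_1,\dots,p_l$ are pairwise distinct. Take symmetric laws with $Q(x,t)=a(x)t^{-1/\alpha}$ for $t<1$. We have

$$
\int_0^1\min(vs^{-1/\alpha},1)^{p_k}\,ds\asymp\min(v,1)^{\min(p_k,\alpha)},
$$

and the integral equals $1$ for $v\ge1$. So $\mathcal H_k$ keeps the factor $t^{-1/\alpha}$ and acts on the coefficients, up to constants, as the $\ell_{\min(p_k,\alpha)}$ norm. By Theorem 3.1,

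$$
\mathcal F\subset CLT(\ell_{\vec p})\iff a\in\ell_{(\min(p_1,\alpha),\dots,\min(p_l,\alpha))}.
$$

For $\alpha<\bar p$, condition (1.2) fails for every $a\ne0$.

## 4. Concluding remarks.

**A. Necessity of distinct exponents.** Adjacent equal exponents can be merged, so Theorems 3.1 and 3.2 cover every space with $l\le2$. For non-adjacent equal exponents, (3.3) can fail.

Take $X_k=[0,1]$, $\vec p=(3,1,3)$ and $Q(x,t)=1_{\{t<\epsilon\}}$. By (1.1), $W(t)\le(\epsilon/t)^{1/3}$. For $t>\epsilon$ we have $\mathcal H_2\mathcal H_1Q(t)\ge(\epsilon/t)^{1/3}$, and therefore $H(t)^3\ge(\epsilon/t)\log(t/\epsilon)$. Letting $\epsilon\to0$ contradicts (3.3).

**B. The cases covered.** If $\bar p\le2$, then (1.1) with $r=2$ and Theorem 2.1 reduce the criterion to the classical condition $\sigma\in L_{\vec p}$. If $\bar p>2$ and $\mu_j$ is non-atomic, the criterion is $|Q|_*<\infty$. If the exponents are distinct, it is (3.2).

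One case remains: $\bar p>2$, the measure $\mu_j$ has atoms, and some exponent still repeats after merging. There Theorem 2.1 gives the criterion in terms of $W$, but we have no explicit formula for $W$.

**C. The extremal fields.** Neither independence nor complete dependence is extremal in general. Let $X_1=X_2=\{1,\dots,N\}$ with counting measure, and let $p_1<p_2$. Let $|\xi(x)|$ be Bernoulli with mean $k/N^2$, where $k$ is large and fixed and $N\to\infty$.

Independent coordinates give a median norm of order $k^{1/p_2}$. If the coordinates within each fibre $X_1\times\{x_2\}$ are equal, the median is $0$. Placing $k$ ones at random in a single random fibre gives the norm $k^{1/p_1}$ almost surely.
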